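\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathbb E}

\title{Simultaneous confidence bounds for monotone weighted Bonferroni tests:\\
Mixed parameters, gatekeeping and computational effort}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For continuous parameters and positive, continuous, monotone Bonferroni weights with sum one, Brannath and Kluge proved that a coordinate iteration converges to the simultaneous confidence bounds of the partitioning principle. They gave no rate, and they left open both gatekeeping and mixtures of discrete and continuous parameters. We treat both situations, for monotone weights that may vanish and are continuous except for jumps at finitely many known parameter values. Given a tolerance $\delta$, our algorithm encloses the confidence bounds at least as tightly as the exact bounds for local levels lowered and raised by $2\delta$. If the weights sum to one, it needs $O\big((K+1)n^5\log(n/\delta)\log(1/h)\big)$ evaluations of the weights, with polynomial overhead in real arithmetic. Here $n$ counts the continuous parameters, $K$ counts the jumps and discrete steps, and $h$ is a distance over which weights and p-values vary by at most $\delta/8$ between jumps. If the p-values are also positive and strictly increasing, the enclosure converges for all but at most $K$ significance levels. For deterministic algorithms that access the weights by evaluation, we show that exceptional levels cannot be avoided and that order $K\log(1/h)$ evaluations can be necessary. If the sum of the weights is only bounded by one, order $1/\delta$ evaluations can be necessary.
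\end{abstract}

\section{Introduction}

The closed testing principle \citep{marcus} and the partitioning principle \citep{stefansson,finner} turn local level $\alpha$ tests into multiple tests and simultaneous confidence intervals (SCI). They involve exponentially or infinitely many local tests, so their use depends on shortcuts. For closed weighted Bonferroni tests, monotone weights give a step-down shortcut (\citealp{hommel}; see also \citealp{goeman}). Weights that vary continuously with the parameter lead to informative SCI \citep{bs}, whose bounds are defined only implicitly. For weights derived from a graphical test, possibly with gatekeepers, \citet{bks} approximate these bounds from below, and \citet{kb} add approximations from above.

Theorem~2 of \citet{bk} treats general monotone weights. It assumes continuous parameters and positive, continuous weights with sum one. It states that the vector $L$ of confidence bounds is the unique solution of $p_i(\theta_i)=\alpha w_i(\theta)$, $i=1,\ldots,m$, and that solving these equations one at a time gives lower and upper approximations that converge to $L$. We call this method the \emph{coordinate iteration}. The theorem does not bound the number of steps. The authors also leave two extensions open: mixtures of discrete and continuous parameters (their Section~6.1), and general weights with gatekeeping, where a parameter and a discretized copy of it may occur together (their Section~7).

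In this paper we give both extensions and bound the computational effort. Our weights may vanish and may jump at finitely many known parameter values. Theorem~\ref{th:main} provides lower and upper approximations with a guaranteed tolerance for all monotone weights that are continuous between these jumps. For weights with sum one, the effort is polynomial in the number of parameters, linear in the number $K$ of jumps and discrete steps, and polylogarithmic in the reciprocals of the tolerance and of the scale on which weights and p-values vary. If the p-values are also positive and strictly increasing, both approximations converge for all but at most $K$ values of $\alpha$. The setting of \citet{bk} has $K=0$, and already there the coordinate iteration can be exponentially slower. Theorem~\ref{th:lower} shows that no deterministic algorithm based on evaluations of the weights can avoid the factor $K$ or the exceptional levels, and that a polylogarithmic effort requires some condition on the sum of the weights.

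Our faster search builds on recent work on fixed points. Without jumps, and with a known Lipschitz constant, the equations for $L$ can be written as a fixed point problem for an $\ell_1$-nonexpansive map, in the spirit of \citet{ct}. Let $n$ be the dimension and $\mathcal L=\log(n/\varepsilon)$ for a residual $\varepsilon$. \citet{hlsw} solve such problems with $O(n^2\mathcal L)$ evaluations, but without an efficient way to choose the evaluation points. Polynomial algorithms are due to \citet{fk}, with $O(n^9\mathcal L^3)$ evaluations, and \citet{cd}, with $O(n^6\mathcal L^4)$ evaluations. Our bound is $O(n^5\mathcal L^2)$ in the corresponding monotone case and requires no Lipschitz condition. Section~\ref{sec:fast} specifies which ideas come from these papers. With jumps there can be many fixed points, and the confidence bounds are given by the \emph{smallest} one, which these results do not provide. We find it by alternating continuous searches with discrete steps. A similar alternation is used to clear financial networks with default costs \citep{rv}, where \citet{bhh} compute smallest fixed points of explicitly given piecewise linear systems.

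The paper proceeds as follows. Section~\ref{sec:setting} introduces the parameter spaces and local tests, and Section~\ref{sec:alg} presents the algorithms. Section~\ref{sec:results} contains the results on convergence and effort. We close with a discussion in Section~\ref{sec:disc}. The proofs are collected in the Appendix.

\section{Monotone weighted Bonferroni tests for mixed parameters}\label{sec:setting}

We consider parameters $\theta_i\in\Theta_i\subseteq\mathbb R$, $i\in I=\{1,\ldots,m\}$. Inequalities, minima ($\wedge$), maxima ($\vee$) and infima of vectors are taken component-wise.

\begin{Def}\label{def:cells}
Each $\Theta_i$ is a union of $K_i+1$ disjoint \emph{pieces}, numbered $0,\ldots,K_i$ from left to right. A piece is a single point or a closed interval of length one. For an index vector $k$, the \emph{cell} $Q_k$ is the product of the pieces with numbers $k_1,\ldots,k_m$. The parameter space is $\Theta=\bigcup_{k\in\K}Q_k$, where $\K$ is closed under minima and contains $(K_1,\ldots,K_m)$. We put $K=\sum_iK_i$, and let $n\ge1$ be an upper bound on the number of parameters that have an interval piece.
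\end{Def}

We assume p-values $p_i:\Theta_i\to[0,1]$ with $\mathbb P_\theta(p_i(\theta_i)\le t)\le t$ for all $t\in[0,1]$, and weights $w_i:\Theta\to[0,1]$ with $\sum_iw_i\le1$. The data are fixed, and the following two conditions are assumed throughout.
\begin{itemize}
\item[(A1)] The weights are continuous on each cell. Each $p_i$ is continuous and non-decreasing on each piece, and $p_i(\max\Theta_i)>\alpha$.
\item[(A2)] If $\theta,\theta'\in\Theta$ satisfy $\theta\le\theta'$ and $\theta_i=\theta'_i$, then $w_i(\theta)\le w_i(\theta')$.
\end{itemize}
Some results need a third condition.
\begin{itemize}
\item[(A3)] The total weight $\sum_iw_i$ is non-increasing on each cell.
\end{itemize}
It holds if the weights sum to one, and it is void if all parameters are discrete.

With $r_i(\theta)=\alpha w_i(\theta)-p_i(\theta_i)$, the local test rejects $\theta$ if $r_i(\theta)\ge0$ for some $i$. The confidence set and its projection are
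\[
C=\{\theta\in\Theta:r_i(\theta)<0\text{ for all }i\},\qquad L=\inf C .
\]
By the Bonferroni inequality, any $\lambda\le L$ gives lower bounds with simultaneous coverage probability at least $1-\alpha$. Condition (A2) implies
\begin{equation}\label{eq:meet}
r_i(\theta\wedge\theta')\le r_i(\theta)\qquad\text{whenever }\theta_i\le\theta'_i,
\end{equation}
so $C$ is closed under minima.

The usual parameter spaces are brought into the form of Definition~\ref{def:cells} as follows. By \eqref{eq:meet}, we may truncate the space from above at any of its points at which all p-values exceed $\alpha$, without changing $L$. We may also truncate it from below at any known lower bound for $L$. Each remaining value of a discrete parameter is a piece, and we require that there are finitely many. If the weights jump when a continuous $\theta_i$ exceeds $c$, we split its range at $c$ and give the upper part a new left end point $c^+$. We can add the end point $-\infty$ in the same way. For this, weights and p-values must extend continuously to the enlarged cells. As $C$ is defined by strict inequalities, the new points do not change its infimum. Finally, an increasing transformation maps the intervals to disjoint intervals of length one.

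The set $\K$ permits restrictions between the parameters. For example, a parameter $\theta_1$ that is split at $0$ and its indicator $\theta_2=\mathbf 1\{\theta_1>0\}$ can both carry a weight, with $\K=\{k:k_1=k_2\}$. This is the kind of dependence that \citet{bk} identify as the obstacle for gatekeeping.

\medskip\noindent\textbf{Example 1 -- Gatekeeping with a binary safety parameter.}
Let $\theta_1$ and $\theta_2$ be the effects for a primary and a secondary endpoint, and let $\theta_3\in\{0,1\}$ indicate a safety alternative, with $p_3(1)=1$. For $\theta_1\le0$ put $w=(1,0,0)$. For $\theta_1>0$ put $w_1=e^{-\theta_1}/2$, and divide $1-w_1$ between $w_2$ and $w_3$ in the ratio $\min(1,e^{-\theta_2}):(1-\theta_3)$. With Gaussian p-values for the two effects, (A1)--(A3) hold with $n=2$ and $K=2$.

\medskip
A discrete bound can change under an arbitrarily small change of a weight. We therefore express numerical accuracy through the local levels. Fix $\delta_0>0$ with $p_i(\max\Theta_i)>\alpha+\delta_0$ for all $i$. For $|s|\le\delta_0$ let
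\[
C^s=\{\theta\in\Theta:r_i(\theta)+s<0\text{ for all }i\},\qquad L^s=\inf C^s .
\]
Thus $L^s$ is the exact bound for the local levels $\alpha w_i(\theta)+s$. The set $C^s$ contains the largest point of $\Theta$, and $L^s$ is non-decreasing in $s$.

For a tolerance $\delta>0$, a \emph{resolution} is a number $h\in(0,1/2]$ such that
\begin{equation}\label{eq:h}
|r_i(x)-r_i(y)|\le\delta/4\quad\text{for all $i$ and all $x,y$ in a common cell with }\|x-y\|_\infty\le h .
\end{equation}
It exists by uniform continuity. If the $r_i$ are $\Lambda$-Lipschitz on the cells, we can take $h=\min\{1/2,\delta/(4\Lambda)\}$. None of our algorithms needs to know $h$.

\section{Projection algorithm for discrete and continuous parameters}\label{sec:alg}

The upper approximations of \citet{bk} descend within $C$, one coordinate at a time. This fails for discrete parameters. For Holm's test of two hypotheses with both p-values in $(\alpha/2,\alpha]$, we have $C=\{(0,0),(1,1)\}$, and no single coordinate of $(1,1)$ can be lowered within $C$. We keep their idea of perturbing the level, but construct both approximations by moving upwards through the cells.

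For a cell $Q=\prod_i[a_i,b_i]$ of $\Theta$, where $a_i=b_i$ is allowed, define
\[
U^s(Q)=\{y\in Q:\ r_i(y)+s<0\text{ for all $i$ with }y_i<b_i\},\qquad \ell^s(Q)=\inf U^s(Q).
\]
The set $U^s(Q)$ contains $b$, and $\ell^s(Q)$ is non-decreasing in $s$. A \emph{cell search} is a method that returns a point $x$ with
\begin{equation}\label{eq:cell}
\ell^{s-\delta}(Q)\le x\le\ell^{s+\delta}(Q).
\end{equation}

\begin{algo}[Cell traversal]\label{alg:main}
The input is a shift $s$ and a tolerance $\delta>0$ with $|s|+\delta\le\delta_0$. Start with the smallest $k\in\K$ and repeat the following steps.
\begin{enumerate}
\item Perform a cell search in $Q_k=\prod_i[a_i,b_i]$, with result $x$.
\item Let $J=\{i:x_i=b_i\text{ and }r_i(x)+s\ge0\}$. If $J=\emptyset$, return $x$.
\item Replace $k$ by the smallest $k'\in\K$ with $k'\ge k$ and $k'_i>k_i$ for all $i\in J$.
\end{enumerate}
\end{algo}

For unrestricted parameters, Step~3 adds one to $k_i$ for each $i\in J$. If all parameters are discrete, Step~1 is trivial and we recover the step-down algorithm. We now give two cell searches.

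\subsection{Ascending search for general monotone weights}

\begin{algo}[Ascending search]\label{alg:slow}
Start with $x=a$. While there is an $i$ with $x_i<b_i$ and $r_i(x)+s\ge0$, increase $x_i$ to the first value at which $r_i(x)+s+\delta=0$, or to $b_i$ if there is no such value. Then return $x$.
\end{algo}

A step is triggered at the shift $s$ but carried out at the shift $s+\delta$. It therefore has length more than $h$ or ends at $b_i$, which makes the search finite. However, moving one coordinate at a time is slow for steep weights.

\medskip\noindent\textbf{Example 2 -- Steep Holm weights.}
Let $m=2$, and let $w_i$ be proportional to $\exp(-c\max\{\theta_i,0\})$ with $w_1+w_2=1$. Let $p_1=p_2=p$ be a Gaussian p-value function with $p(0)<\alpha/2$, so that $L_1=L_2=p^{-1}(\alpha/2)>0$. Start the coordinate iteration at the admissible point $(0,0)$. An update of $\lambda_1$ satisfies
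\[
p(0)\le p(\lambda_1^{\rm new})=\alpha w_1(\lambda_1^{\rm new},\lambda_2)\le\alpha e^{-c(\lambda_1^{\rm new}-\lambda_2)},
\]
and likewise for $\lambda_2$. So each update increases $\max(\lambda_1,\lambda_2)$ by at most $\ln(\alpha/p(0))/c$. The number of updates needed just to reach $L_1/2$ grows at least linearly in $c$. For a fixed tolerance, the next search needs $O(\log c)$ evaluations of the weights.

\subsection{Reweighted grid search under a non-increasing total weight}\label{sec:fast}

Assume (A3). If $Q$ is a point, we return it. Otherwise we suppress the coordinates that are constant on $Q$ and identify $Q$ with $[0,1]^d$, $1\le d\le n$. To avoid case distinctions at the boundary, we work on $[-1,2]^d$ with
\begin{equation}\label{eq:F}
F_i(x)=r_i(\bar x)+s+3(\bar x_i-x_i),\qquad \bar x_i=\min\{1,\max\{0,x_i\}\}.
\end{equation}
A \emph{side} of a one-dimensional grid is the interval between two consecutive grid points. In each round, the search finds a box of a coarse grid and a distribution on its vertices under which $F$ has mean almost zero. It then refines the grid around this box.

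\begin{algo}[Reweighted grid search]\label{alg:fast}
Start with $N=2$.
\begin{enumerate}
\item Let $\mu_1,\ldots,\mu_d$ be the Lebesgue measure on $[0,1]$, and discard all recorded points.
\item Perform $T=8d\log_2N+1$ rounds of the following steps.
\begin{enumerate}
\item For each $i$, let $0=z_0<\dots<z_{4d}=1$ cut $[0,1]$ into parts of equal $\mu_i$-measure. Let the grid $G_i$ consist of $-1$, $2$ and all $\lfloor Nz_j\rfloor/N$ and $\lceil Nz_j\rceil/N$. Call a side within $[0,1]$ \emph{short} if its length is $1/N$, and \emph{long} otherwise. The two \emph{outer} sides $[-1,0]$ and $[1,2]$ are neither short nor long.
\item Use Algorithm~\ref{alg:bal} to find sides $[u_i,v_i]$ of $G_i$ and the distribution of a random vertex $X\in\prod_i\{u_i,v_i\}$ with $\|\E F(X)\|_\infty\le\delta/4$.
\item Obtain $X'$ from $X$ by replacing $X_i$ with $u_i$ whenever $[u_i,v_i]$ is short. If $\|\E F(X')\|_\infty>\delta/2$, replace $N$ by $N^2$ and go back to Step~1.
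\item Record $u$. For each $i$ for which $[u_i,v_i]$ is long, double the density of $\mu_i$ on this side.
\end{enumerate}
\item Return $\bar x$, where $x$ is the component-wise median of the $T$ recorded points.
\end{enumerate}
\end{algo}

Each grid has at most $B=8d+1$ sides. All expectations are finite sums, so the search is deterministic.

\begin{algo}[Balancing on a grid]\label{alg:bal}
Put $\eta=\delta/(40B)$. Start with $[u_i,v_i]=[-1,0]$ for all $i$, and let the distribution $\pi$ of $X$ be the point mass at $u$. Repeat the following pass.
\begin{enumerate}
\item Let $\pi^j$ arise from $\pi$ by setting the $j$-th coordinate to $v_j$. Compute $\rho=\E_\pi F$ and the matrix $M$ whose $j$-th column is $\rho-\E_{\pi^j}F$.
\item Solve $(M+\frac\delta4\,\mathrm{Id})\,t=\rho^+$, where $\rho^+=\rho\vee0$. Put $\sigma=\max\{1,\sum_jt_j\}$ and $\tau=t/\sigma$. Replace $\pi$ by $(1-\sum_j\tau_j)\pi+\sum_j\tau_j\pi^j$.
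\item Reduce the support of $\pi$ to at most $2d+1$ points, preserving $\E_\pi F$ and all $q_i=\pi(X_i=u_i)$. If $\sigma=1$, return the sides and $\pi$.
\item For each $i$ with $q_i\le\eta$, \emph{advance} $i$: set the $i$-th coordinate of all support points to $v_i$, and replace $[u_i,v_i]$ by the next side of $G_i$.
\end{enumerate}
\end{algo}

The doubling of weights goes back to \citet{clarkson}. Its combination with distributions of small mean residual on a small box is due to \citet{fk} and \citet{cd}. Moving mass to the faces of a grid box and keeping $2d+1$ support points also appear in \citet{fk}. We add two ingredients. By monotonicity, a single upward sweep with one linear system per pass replaces their linear programs. The median then gives the order bounds \eqref{eq:cell}, which Algorithm~\ref{alg:main} needs, without a Lipschitz or contraction constant.

\section{Convergence and computational effort}\label{sec:results}

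An \emph{evaluation} is the computation of all weights and p-values at one point. We count operations in exact real arithmetic. The following notion takes the place of the equations $p_i(\theta_i)=\alpha w_i(\theta)$.

\begin{Def}
A point $\theta$ in a cell $\prod_i[a_i,b_i]$ of $\Theta$ is a \emph{fixed point} if $p_i(\theta_i)\ge\alpha w_i(\theta)$ for all $i$, with equality if $\theta_i>a_i$ and with strict inequality if $\theta_i=b_i$.
\end{Def}

In statements about exceptional values of $\alpha$, the weights and p-values are held fixed, and $\alpha$ ranges over the levels permitted by (A1).

\begin{theorem}\label{th:main}
Assume {\rm(A1)} and {\rm(A2)}. Let $0<\delta\le\delta_0/2$, and let $h$ be a resolution. Let $\lambda$ and $\nu$ be the results of Algorithm~\ref{alg:main} for $s=-\delta$ and $s=\delta$. As cell search we allow Algorithm~\ref{alg:slow} and, under {\rm(A3)}, also Algorithm~\ref{alg:fast}.
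\begin{itemize}
\item[(a)] Both runs terminate, and
\[
L^{-2\delta}\le\lambda\le L\le\nu\le L^{2\delta}.
\]
With Algorithm~\ref{alg:slow}, each run needs at most $(K+1)n\lceil1/h\rceil$ univariate root searches, and $\nu\in C$.
\item[(b)] Under {\rm(A3)} and with Algorithm~\ref{alg:fast}, each run needs
\[
O\big((K+1)\,n^5\log(n/\delta)\log(1/h)\big)
\]
evaluations, with an absolute constant. The remaining work consists of at most $K$ updates of the cell index and $(K+1)\operatorname{poly}(m,\log(1/\delta),\log(1/h))$ arithmetic operations.
\item[(c)] As $\delta\to0$, we always have $\nu\to L$. If each $p_i$ is positive on $\Theta_i$, then $\lambda\to L$ for all but countably many $\alpha$.
\item[(d)] Assume {\rm(A3)}, and let each $p_i$ be strictly increasing on each piece and positive at its right end point. Then each cell contains at most one fixed point, and $L$ is the smallest fixed point. Whenever $L^{-2\delta}$ and $L^{2\delta}$ lie in the same cell, the discrete components of $\lambda$ and $\nu$ are exact and
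\begin{equation}\label{eq:acc}
\sum_{i=1}^m\big(p_i(\nu_i)-p_i(\lambda_i)\big)\le4n\delta .
\end{equation}
For all but at most $K$ values of $\alpha$, this is the case for all sufficiently small $\delta$, and hence $\lambda\to L$.
\end{itemize}
\end{theorem}

Running maxima of $\lambda$ and running minima of $\nu$ along a sequence $\delta\to0$ give monotone approximations. For Gaussian p-values based on estimates with a joint density, the exception in (d) has probability zero at any fixed $\alpha$; see the end of Appendix~\ref{app:main}.

In the setting of \citet{bk}, we restrict $\mathbb R^m$ to a box that starts strictly below their initial vector and ends at a point where all p-values exceed $\alpha$. Then $K=0$. There is no exceptional level, the fixed point is unique, and the conclusions of their theorem hold for our approximations with Algorithm~\ref{alg:slow}. In addition, \eqref{eq:acc} holds for every $\delta$. For $\Lambda$-Lipschitz $r_i$ with $\Lambda\ge1$, Algorithm~\ref{alg:fast} thus reaches a small total error $\varepsilon$ on the p-value scale with $O(m^5\log(m/\varepsilon)\log(m\Lambda/\varepsilon))$ evaluations.

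\subsection{Limits for other projection algorithms}

We now consider deterministic algorithms that know $\Theta$, $\alpha$ and the p-values, and that learn about the weights only through evaluations. They must be correct for all weights in the stated class. Lipschitz constants refer to single cells.

\begin{theorem}\label{th:lower}
Fix $\alpha\in(0,1)$. In each of the following cases there are an unrestricted parameter space and strictly increasing, piecewise linear p-values for which the statement holds. All weights satisfy {\rm(A1)} and {\rm(A2)}, and $0<\delta\le\min\{\alpha/200,\delta_0/2\}$.
\begin{itemize}
\item[(a)] Let $R\ge1$ and $\beta\ge0$ be integers, $m=3$, $n=1$ and $K=2R$. For weights with sum one and Lipschitz constant at most $(R+1)2^\beta$, finding $\lambda$ with $L^{-2\delta}\le\lambda\le L$ requires at least $R(\beta+1)$ evaluations in the worst case.
\item[(b)] Let $m=n=2$ and $K=0$. For positive $2$-Lipschitz weights with sum at most one, the same task requires at least $\frac12\lfloor\alpha/(32\delta)\rfloor$ evaluations in the worst case.
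\item[(c)] Let $m=3$ and $K=2$, and consider $1$-Lipschitz weights with sum one. Suppose an algorithm outputs a sequence of vectors $\lambda^{(j)}\le L$, each after finitely many evaluations. Then there are such weights for which $\lambda^{(j)}$ does not converge to $L$, although the assumptions of Theorem~\ref{th:main}(d) hold.
\end{itemize}
\end{theorem}

If $2^\beta\ge R+1$ and $\alpha,\delta$ are fixed, the problems in (a) have a resolution with $\log(1/h)=O(\beta)$. For them, the bound $O(K\log(1/h))$ of Theorem~\ref{th:main}(b) is optimal up to a constant factor. Part (b) shows that (A3) cannot be dropped from Theorem~\ref{th:main}(b). Part (c) shows that exceptional levels cannot be excluded from Theorem~\ref{th:main}(d).

\section{Summary and discussion}\label{sec:disc}

We have extended the computation of SCI for monotone weighted Bonferroni tests to mixed parameters, vanishing weights and finitely many known jumps. The unique fixed point of the continuous case is replaced by the smallest fixed point, and both approximations are obtained from below, at slightly shifted local levels. The reported vector $\lambda$ is always conservative. Even at an exceptional $\alpha$, it is at least as large as the exact bound obtained by giving up $2\delta$ of each local level.

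The results also give a computational reason for using the whole weight. Weights with sum one admit a polylogarithmic effort, whereas monotonicity alone does not. Each additional discrete value can require a new search in the continuous parameters, so a fine discretization can make the problem much harder than its continuous version.

We have not studied rounding errors or practical running times. The constants of Algorithm~\ref{alg:fast} are large, and Algorithm~\ref{alg:slow} may well be faster for a few parameters with moderately varying weights. We do not claim that the power $n^5$ is optimal. Linear restrictions between continuous parameters, as in all pairwise comparisons, and local tests that use the joint distribution of the test statistics are not covered.

\appendix

\section{Mathematical results for Algorithms~\ref{alg:main} and~\ref{alg:slow}}

By \eqref{eq:meet}, the non-empty bounded sets $C^s$ and $U^s(Q)$ are closed under minima. Each of them therefore contains a non-increasing sequence that converges to its infimum. Since $\Theta$ is compact and $r$ is continuous on it, we obtain
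\begin{equation}\label{eq:Ls}
L^s\in\Theta\qquad\text{and}\qquad r_i(L^s)+s\le0\quad\text{for all }i .
\end{equation}
Different cells have positive distance, so a convergent sequence in $\Theta$ eventually stays in the cell of its limit.

\begin{lemma}\label{lem:cell}
Let $|s|\le\delta_0$, let $Q=\prod_i[a_i,b_i]$ be a cell of $\Theta$, and put $\ell=\ell^s(Q)$.
\begin{itemize}
\item[(i)] If $\ell_i<b_i$, then $r_i(\ell)+s\le0$. If $\ell_i>a_i$, then $r_i(\ell)+s\ge0$.
\item[(ii)] Every $\theta\in C^s$ with $\theta\ge a$ satisfies $\theta\ge\ell$.
\item[(iii)] Suppose $x\in Q$, $x\ge\ell$, and $r_i(x)+s<0$ whenever $x_i=b_i$. Then $L^s\le\ell$.
\item[(iv)] If $L^s\in Q$, then $L^s=\ell$, and $r_i(\ell)+s<0$ whenever $\ell_i=b_i$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $y^{(j)}\in U^s(Q)$ decrease to $\ell$.

(i) The first claim follows by continuity. Suppose $\ell_i>a_i$ and $r_i(\ell)+s<0$. For large $j$, replace the $i$-th coordinate of $y^{(j)}$ by a value slightly below $\ell_i$. The new point has $r_i+s<0$ by continuity, and no other component of $r$ has increased, by (A2). So it belongs to $U^s(Q)$, which contradicts the definition of $\ell$.

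(ii) The point $y=\theta\wedge b$ lies in $Q$. If $y_i<b_i$, then $y_i=\theta_i$, and $r_i(y)+s\le r_i(\theta)+s<0$. Hence $y\in U^s(Q)$ and $\theta\ge y\ge\ell$.

(iii) If $\ell_i<b_i$, then $y^{(j)}_i<b_i$ and thus $r_i(y^{(j)})+s<0$ for large $j$. If $\ell_i=b_i$, then $x_i=b_i$ and $r_i(\ell)+s\le r_i(x)+s<0$, so the same inequality holds for large $j$ by continuity. Hence $y^{(j)}\in C^s$ eventually, and $L^s\le\ell$.

(iv) There is a point $\theta\in C^s\cap Q$, and $\theta\ge L^s$. If $L^s_i=b_i$, then $\theta_i=b_i$, and so $r_i(L^s)+s\le r_i(\theta)+s<0$. All points of $C^s$ are at least $a$, so (ii) gives $L^s\ge\ell$. Part (iii) with $x=L^s$ gives the reverse inequality.
\end{proof}

\begin{lemma}\label{lem:main}
With any cell search, Algorithm~\ref{alg:main} is well defined, visits at most $K+1$ cells, and returns a point $x$ with $L^{s-\delta}\le x\le L^{s+\delta}$.
\end{lemma}

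\begin{proof}
We show by induction that every $\theta\in C^{s+\delta}$ has a cell index of at least $k$. This is clear at the start. If it holds for the current $k$, Lemma~\ref{lem:cell}(ii) and \eqref{eq:cell} give $\theta\ge x$. For $i\in J$ we cannot have $\theta_i=b_i$, since (A2) would then give $r_i(\theta)+s\ge r_i(x)+s\ge0$. So $\theta_i>b_i$, and the index of $\theta$ is one of the candidates in Step~3. As $C^{s+\delta}\ne\emptyset$, candidates exist. As $\K$ is closed under minima, there is a smallest one. This completes the induction and shows that $x\le L^{s+\delta}$ throughout.

Step~3 increases $\sum_ik_i$, so it is executed at most $K$ times. When $J=\emptyset$, Lemma~\ref{lem:cell}(iii) applies with the shift $s-\delta$ and gives $L^{s-\delta}\le\ell^{s-\delta}(Q_k)\le x$.
\end{proof}

\begin{lemma}\label{lem:slow}
Algorithm~\ref{alg:slow} stops after at most $n\lceil1/h\rceil$ steps. Its result lies in $U^s(Q)$ and satisfies \eqref{eq:cell}.
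\end{lemma}

\begin{proof}
A step that ends at a root changes $r_i$ by at least $\delta$, so its length exceeds $h$. Every other step ends at $b_i$. This gives the bound on the number of steps. At the end $x\in U^s(Q)$, and hence $x\ge\ell^s(Q)\ge\ell^{s-\delta}(Q)$.

Let $y\in U^{s+\delta}(Q)$. Initially $x\le y$. Suppose this holds before a step that moves $x_i$ to $t$, and that $y_i<t$. Let $x'$ be $x$ with its $i$-th coordinate replaced by $y_i$. By the choice of $t$ and continuity, $r_i(x')+s+\delta>0$. By (A2) the same holds at $y$. As $y_i<b_i$, this contradicts $y\in U^{s+\delta}(Q)$. So $x\le y$ persists, and $x\le\ell^{s+\delta}(Q)$.
\end{proof}

\section{Mathematical results for Algorithms~\ref{alg:fast} and~\ref{alg:bal}}

In this section we assume (A3). The first lemma is a version of the argument of \citet{ct}.

\begin{lemma}\label{lem:comp}
Let $g$ map a box into the Euclidean space with the same coordinates. Suppose that each $g_i$ is non-decreasing in $x_j$ for $j\ne i$, and that $\sum_ig_i$ is non-increasing. Then, for all $x,y$ and $S=\{i:x_i>y_i\}$,
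\[
\sum_{i\in S}g_i(x)\le\sum_{i\in S}g_i(y).
\]
\end{lemma}

\begin{proof}
The point $z=x\vee y$ agrees with $x$ on $S$ and with $y$ outside $S$. Therefore
\[
\sum_{i\in S}g_i(x)\le\sum_{i\in S}g_i(z)=\sum_ig_i(z)-\sum_{i\notin S}g_i(z)\le\sum_ig_i(y)-\sum_{i\notin S}g_i(y).\qedhere
\]
\end{proof}

The map $F$ in \eqref{eq:F} satisfies the assumptions of the lemma. Indeed, the weights of the suppressed coordinates are non-decreasing on $Q$ by (A2). By (A3), the sum of the remaining weights is then non-increasing. The terms $-p_i(\bar x_i)$ and $3(\bar x_i-x_i)$ depend only on $x_i$ and are non-increasing. Since $|r_i+s|\le2$, we also have
\begin{equation}\label{eq:bounds}
|F_i|\le5,\qquad F_i(x)\ge1\ \text{ if }x_i=-1,\qquad F_i(x)\le-1\ \text{ if }x_i=2 .
\end{equation}

\begin{lemma}\label{lem:bal}
Algorithm~\ref{alg:bal} is well defined and returns $\pi$ with $\|\E_\pi F\|_\infty\le\delta/4$. It performs at most $dB(1+\ln(1/\eta))+1$ passes. Each pass needs at most $(2d+1)(d+1)$ evaluations and $\operatorname{poly}(d)$ further operations.
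\end{lemma}

\begin{proof}
\emph{The linear system.} The monotonicity properties of $F$ give $M_{ij}\le0$ for $i\ne j$, and $\sum_iM_{ij}\ge0$. So $M'=M+\frac\delta4\mathrm{Id}$ has non-positive off-diagonal entries and positive column sums. Suppose that $M't\ge0$ and that $S=\{j:t_j<0\}$ is not empty. The sum $\sum_{i\in S}M'_{ij}$ is positive for $j\in S$ and non-positive for $j\notin S$. Hence $\sum_{i\in S}(M't)_i<0$, a contradiction. Thus $M't\ge0$ implies $t\ge0$. Applied to $\pm t$, this shows that $M'$ is invertible. It also shows that Step~2 produces a probability distribution.

Step~3 preserves $2d$ expectations, so it is possible by Carath\'eodory's theorem. It is carried out by repeatedly finding an affine dependence through Gaussian elimination and shifting mass along it until one support point disappears. A pass evaluates $F$ only at the at most $2d+1$ initial support points and at $d$ modifications of each.

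\emph{The mean of $F$.} Step~2 changes $\rho$ and $q$ to
\begin{equation}\label{eq:update}
\rho'=\rho-M\tau=\rho-\rho^+/\sigma+\tfrac\delta4\tau,\qquad q'_i=(1-\tau_i)q_i .
\end{equation}
In particular, $\rho'_i\ge\min\{\rho_i,0\}$. An advance of $i$ moves a mass of at most $\eta$ upwards in coordinate $i$. It lowers $\E_\pi F_i$ by at most $10\eta$, and it does not lower $\E_\pi F_j$ for $j\ne i$. Initially $\E_\pi F_i\ge1$. If $i$ has advanced $j_i<B$ times, we therefore have
\begin{equation}\label{eq:inv}
\E_\pi F_i\ge-10\eta j_i\ge-\delta/4 .
\end{equation}
No advance is requested from the last side $[1,2]$: by \eqref{eq:bounds}, $q_i\le\eta$ would there imply $\E_\pi F_i\le-1+6\eta$, contradicting \eqref{eq:inv}. If $\sigma=1$, then \eqref{eq:update} gives $\rho'_i=\min\{\rho_i,0\}+\delta\tau_i/4\le\delta/4$. Together with \eqref{eq:inv}, this proves the claim on the result.

\emph{The number of passes.} At the beginning of a pass, all $q_i$ exceed $\eta$. Hence
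\[
\Gamma=\sum_{i=1}^d\big(j_i\ln(1/\eta)+\ln(1/q_i)\big)
\]
lies between $0$ and $dB\ln(1/\eta)$. No term of $\Gamma$ decreases from one pass to the next, because $q_i$ increases only when $i$ advances. At most $dB$ passes contain an advance. Every other pass, except the last, has $\sum_i\tau_i=1$. By \eqref{eq:update}, it increases $\Gamma$ by $-\sum_i\ln(1-\tau_i)\ge1$.
\end{proof}

\begin{lemma}\label{lem:fast}
Algorithm~\ref{alg:fast} stops after $O(d\log(1/h))$ rounds in total, and its result satisfies \eqref{eq:cell}.
\end{lemma}

\begin{proof}
\emph{Termination.} The vectors $X$ and $X'$ differ by at most $1/N$, and only in coordinates that lie in $[0,1]$. If $1/N\le h$, then \eqref{eq:h} gives $\|F(X)-F(X')\|_\infty\le\delta/4$, and there is no restart. So the final $N$ is at most $h^{-2}$. The values of $\log_2N$ double at each restart, so their sum is at most $4\log_2(1/h)$. From now on we consider the $T$ rounds with the final $N$. In all of them $\|\E F(X')\|_\infty\le\delta/2$.

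\emph{Two comparison points.} Obtain $y^+$ from $\ell^{s+\delta}(Q)$ by replacing each coordinate equal to $1$ with $2$. Obtain $y^-$ from $\ell^{s-\delta}(Q)$ by replacing each coordinate equal to $0$ with $-1$. By Lemma~\ref{lem:cell}(i) and \eqref{eq:bounds},
\[
F_i(y^+)\le-\delta\qquad\text{and}\qquad F_i(y^-)\ge\delta\qquad\text{for all }i .
\]
We say that a round \emph{hits} $y^+$ if $y_i^+\in[u_i,v_i)$ for some long side of its box. It hits $y^-$ if $y_i^-\in(u_i,v_i]$ for some long side. By construction, these inclusions never hold for an outer side.

\emph{Rounds without a hit.} Suppose a round does not hit $y^+$, and let $S=\{i:u_i>y_i^+\}$. On a short side $X'_i=u_i$. On any other side, $v_i>y_i^+$ is equivalent to $u_i>y_i^+$. Hence $\{i:X'_i>y_i^+\}=S$ for every value of $X'$. Taking expectations in Lemma~\ref{lem:comp} yields
\[
-|S|\,\delta/2\le\sum_{i\in S}\E F_i(X')\le\sum_{i\in S}F_i(y^+)\le-|S|\,\delta .
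\]
So $S=\emptyset$, that is, $u\le y^+$. Similarly, if the round does not hit $y^-$, then $\{i:y_i^->X'_i\}$ always equals $S'=\{i:y_i^->u_i\}$. Now
\[
|S'|\,\delta\le\sum_{i\in S'}F_i(y^-)\le\sum_{i\in S'}\E F_i(X')\le|S'|\,\delta/2,
\]
and so $u\ge y^-$.

\emph{The number of hits.} A long side contains no $z_j$ in its interior, because the two roundings of $z_j$ belong to the grid. It therefore carries at most the fraction $1/(4d)$ of the total mass of $\mu_i$. For each $i$ with $y_i^+\ne2$, let $E_i$ be the interval of the form $[j/N,(j+1)/N)$ that contains $y_i^+$. Consider the product
\[
\Psi=\prod_{i:\,y_i^+\ne2}\frac{\mu_i(E_i)}{\mu_i([0,1])}\le1 .
\]
Initially $\Psi\ge N^{-d}$. In each round, the product of the denominators grows by a factor of at most $(1+1/(4d))^d\le e^{1/4}$. No numerator decreases, and at least one doubles when $y^+$ is hit. The number $H$ of such rounds thus satisfies $N^{-d}2^He^{-T/4}\le1$, which gives
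\[
H\le d\log_2N+\frac{T}{4\ln2}<\frac T8+0.361\,T<\frac T2 .
\]
The same bound holds for $y^-$, using the intervals $(j/N,(j+1)/N]$ and the indices with $y^-_i\ne-1$.

So more than half of the recorded points are at most $y^+$, and more than half are at least $y^-$. As $T$ is odd, their median satisfies $y^-\le x\le y^+$. Truncating all three vectors to $[0,1]^d$ gives \eqref{eq:cell}.
\end{proof}

\section{Mathematical results on convergence and effort}\label{app:main}

\subsection*{Proof of (a) in Theorem~\ref{th:main}}
By Lemmas~\ref{lem:slow} and~\ref{lem:fast}, both methods are cell searches. Lemma~\ref{lem:main} with $s=-\delta$ and $s=\delta$ gives the four inequalities. The number of root searches follows from Lemmas~\ref{lem:main} and~\ref{lem:slow}. With Algorithm~\ref{alg:slow}, the point $\nu$ lies in $U^\delta(Q)$ for the last cell $Q$, and $J=\emptyset$. Hence $\nu\in C^\delta\subseteq C$. \qed

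\subsection*{Proof of (b) in Theorem~\ref{th:main}}
By Lemma~\ref{lem:bal}, a round has $O(d^2\log(d/\delta))$ passes with $O(d^2)$ evaluations each. The check in Step~2(c) adds at most $2d+1$ evaluations. There are $O(d\log(1/h))$ rounds per cell and at most $K+1$ cells, each with one further evaluation for $J$. This gives the number of evaluations.

The density of each $\mu_i$ is a step function with at most $2T+1$ steps, so its quantiles can be computed with polynomially many operations. Rounding to multiples of $1/N$ takes $O(\log N)$ comparisons by bisection. Together with Lemma~\ref{lem:bal}, this bounds the remaining work. \qed

\subsection*{Proof of (c) in Theorem~\ref{th:main}}
Since $C=\bigcup_{s>0}C^s$, we have $L^s\downarrow L$ as $s\downarrow0$. By (a), $\nu\to L$.

Let $L^-=\lim_{s\uparrow0}L^s\le L$. By \eqref{eq:Ls} and continuity, $L^-\in\Theta$ and
\begin{equation}\label{eq:left}
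\alpha w_i(L^-)\le p_i(L^-_i)\qquad\text{for all }i .
\end{equation}
By (a), $\lambda\to L$ if $L^-=L$. Write $L(\alpha)$ for the bound at level $\alpha$, which is non-decreasing in $\alpha$. If all p-values are positive, \eqref{eq:left} becomes strict when $\alpha$ is replaced by any $\alpha'<\alpha$. Hence $L(\alpha')\le L^-\le L(\alpha)$. So $L^-=L$ at every continuity point of $L(\cdot)$, and a monotone function has only countably many discontinuities. \qed

\subsection*{Proof of (d) in Theorem~\ref{th:main}}
Let $x,y$ lie in a common cell $Q=\prod_i[a_i,b_i]$, and let $S=\{i:x_i>y_i\}$. Lemma~\ref{lem:comp}, applied to the weights on $Q$, gives
\begin{equation}\label{eq:stab}
\sum_{i\in S}\big(p_i(x_i)-p_i(y_i)\big)\le\sum_{i\in S}\big(r_i(y)-r_i(x)\big).
\end{equation}
The left side is positive unless $S=\emptyset$. For $i\in S$ we have $x_i>a_i$ and $y_i<b_i$.

If $x$ and $y$ are fixed points, then $r_i(y)\le0=r_i(x)$ on $S$, and so $x\le y$. By symmetry $x=y$. By Lemma~\ref{lem:cell}(i) and (iv), $L$ is a fixed point. It is the smallest one because of the following implication for $y\in Q$:
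\begin{equation}\label{eq:least}
r_i(y)\le0\text{ for all $i$, strictly if }y_i=b_i\qquad\Longrightarrow\qquad L\le y .
\end{equation}
To prove it, take $x=\ell^0(Q)$ in \eqref{eq:stab}. Lemma~\ref{lem:cell}(i) gives $r_i(x)\ge0$ on $S$, so $\ell^0(Q)\le y$. Lemma~\ref{lem:cell}(iii) then gives $L\le y$.

Next suppose that $x=L^{2\delta}$ and $y=L^{-2\delta}$ lie in the same cell. By (a), so do $\lambda$, $L$ and $\nu$, and hence their discrete components agree. By Lemma~\ref{lem:cell}(i) and (iv), $r_i(x)\ge-2\delta$ and $r_i(y)\le2\delta$ on $S$. Since $|S|\le n$, inequality \eqref{eq:stab} and part (a) give \eqref{eq:acc}.

Call $\alpha$ \emph{exceptional} if $L^-$ and $L$ lie in different cells. If $\alpha$ is not exceptional, then $L^s$ lies in the cell of $L$ for all small $|s|$. Hence \eqref{eq:acc} holds for all small $\delta$, and strict monotonicity of the $p_i$ gives $\lambda\to L$.

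Let $\kappa(\alpha)\in\{0,\ldots,K\}$ be the sum of the components of the cell index of $L(\alpha)$. Suppose that $\alpha$ is exceptional and $\alpha'<\alpha$. Since the p-values are positive at right end points, \eqref{eq:left} shows that $L^-$ satisfies the premise of \eqref{eq:least} at level $\alpha'$. Thus $L(\alpha')\le L^-\le L(\alpha)$, and therefore $\kappa(\alpha')<\kappa(\alpha)$. So $\kappa$ takes distinct positive values at the exceptional levels, and there are at most $K$ of them. \qed

\medskip\noindent\textbf{Gaussian p-values.}
Under the assumptions of (d), suppose that on the original scale $p_i(\vartheta)=1-\Phi((\hat\theta_i-\vartheta)/\mathrm{se}_i)$ with known standard errors, and that $\hat\theta$ has a Lebesgue density. Fix $\alpha$ and restrict $\hat\theta$ to a bounded cube, so that one truncation from above serves for all data. Lowering all estimates by a common amount preserves \eqref{eq:left} and makes it strict at right end points. By the last paragraph of the proof, each line in direction $(1,\ldots,1)$ contains at most $K$ exceptional data points of the cube. The exceptional set is measurable, since $L^s$ is an infimum over a countable dense subset of $\Theta$. By Fubini's theorem it has probability zero, and countably many cubes cover the sample space.

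\section{Mathematical results on the limits of projection algorithms}

\subsection*{Proof of (a) in Theorem~\ref{th:lower}}
\emph{The problem.} Let $\Theta_1=\Theta_2=\{0,\ldots,R\}$ and $\Theta_3=[0,1]$. Choose strictly increasing $p_1=p_2$ with values in $[0.45\alpha,0.47\alpha]$ below $R$ and with value $1$ at $R$. Let $p_3$ interpolate the values $0.14\alpha$, $0.16\alpha$ and $1$ at $0$, $1/2$ and $1$ linearly.

Divide $[0,1/2]$ into consecutive blocks $0,\ldots,R$, each consisting of $2^\beta$ \emph{windows} of length $\omega=1/(2(R+1)2^\beta)$. In each block $j$ select one window. Let $g_j$ equal $1/3$ to the left of this window, equal $0$ to its right, and be linear on it. Put
\[
w_3(\theta)=g_{\min(\theta_1,\theta_2)}(\theta_3).
\]
If $\theta_1<\theta_2$, let $(w_1,w_2)=(1-w_3,0)$. If $\theta_1>\theta_2$, let $(w_1,w_2)=(0,1-w_3)$. For $\theta_1=\theta_2=j$ we choose one of two types, separately for each $j$:
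\[
\text{symmetric: }w_1=w_2=\frac{1-w_3}2,\qquad
\text{asymmetric: }w_1=\min\{\tfrac12,\tfrac23-w_3\},\ \ w_2=\max\{\tfrac13,\tfrac12-w_3\}.
\]
The two types agree outside the interior of the selected window.

The weights sum to one and have Lipschitz constant at most $1/(3\omega)\le(R+1)2^\beta$. They also satisfy (A2). Indeed, $g_j$ is non-decreasing in $j$, and $w_1$ and $w_2$ are non-decreasing in $\theta_3$. For fixed $\theta_1=j$ and increasing $\theta_2$, the weight $w_1$ passes from $0$ through its diagonal value to $1-g_j(\theta_3)$. The same holds for $w_2$.

\emph{The confidence bounds.} Suppose all types are asymmetric, and let $s=-2\delta\ge-0.01\alpha$. A point with $\theta_1\ne\theta_2$ is not in $C^s$, because its smaller discrete coordinate has weight at least $2/3$. Now let $\theta_1=\theta_2<R$. If $w_3\ge0.17$, then $\theta_3\le1/2$ and $r_3+s\ge0$. Otherwise $w_1>0.49$ and $r_1+s>0$. Hence $L_1^{-2\delta}=R$.

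If instead some $j<R$ is symmetric, the point $(j,j,\theta_3)$ with $w_3=1/8$ has $w_1=w_2=7/16<0.45$ and lies in $C$. Then $L_1<R$. A correct algorithm must distinguish these two situations.

\emph{The adversary.} An evaluation with $\min(\theta_1,\theta_2)=j$ depends only on the window and type of block $j$. Fix block $R$ arbitrarily, with the asymmetric type. For each $j<R$ we keep a set of candidate windows, initially all $2^\beta$.

At each of the first $\beta$ evaluations that concern $j$, we compare the candidates lying weakly to the left of the queried $\theta_3$ with those lying weakly to its right. We keep the larger group and answer accordingly. Of $c$ candidates at least $\lfloor c/2\rfloor$ remain, so at least one survives, and the answers do not depend on the type. At the next evaluation that concerns $j$, we fix a surviving window and the asymmetric type.

After fewer than $R(\beta+1)$ evaluations, some block $j<R$ has received at most $\beta$. Both situations are then consistent with all answers, so the algorithm fails for one of them. \qed

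\subsection*{Proof of (b) in Theorem~\ref{th:lower}}
Let $\Theta=[0,1]^2$. Let $p_i(t)=\alpha t$ on $[0,1/2]$, continued linearly to $p_i(1)=1$. Put $\epsilon=2\delta/\alpha\le0.01$ and
\[
f(t)=\min\{t+\epsilon,1/2\},\qquad w_1(\theta)=f(\theta_2),\qquad w_2(\theta)=f(\theta_1).
\]
Let $\theta\in C^{-2\delta}$ and, by symmetry, $\theta_1\le\theta_2$. If $\theta_1\le1/2$, then $\theta_1>f(\theta_2)-\epsilon=\min\{\theta_2,1/2-\epsilon\}$, which forces $\theta_1>1/2-\epsilon$. So both components of $L^{-2\delta}$ exceed $1/4$.

For an interval $[z,z+4\epsilon]\subseteq[0,1/4]$, modify $f$ to be constant on $[z,z+2\epsilon]$ and to have slope $2$ on $[z+2\epsilon,z+4\epsilon]$, leaving it unchanged elsewhere. The modified weights belong to the stated class. For them $(z+2\epsilon,z+2\epsilon)\in C$, so $L_1\le1/4$.

There are $\lfloor1/(16\epsilon)\rfloor=\lfloor\alpha/(32\delta)\rfloor$ such intervals with disjoint interiors. For the unmodified weights, a correct algorithm must place a coordinate of some evaluation in each interior. One evaluation serves at most two of them. \qed

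\subsection*{Proof of (c) in Theorem~\ref{th:lower}}
Let $\Theta_1=\Theta_2=\{0,1\}$ and $\Theta_3=[0,1]$. Put $p_1(0)=\alpha/3$, $p_2(0)=\alpha/2$ and $p_1(1)=p_2(1)=1$. Let $p_3(t)=\alpha(1/3+t/10)$ on $[0,1/2]$, continued linearly to $p_3(1)=1$.

Let $\phi$ be a function on $[0,1/2]$ with $\phi(0)=0.1$, $\phi(1/2)=-0.1$ and all difference quotients in $[-0.5,-0.3]$. Define
\[
g_1(t)=\tfrac13-\tfrac12\phi(t),\qquad g_2(t)=\tfrac13-\tfrac t{10}-\tfrac12\phi(t),\qquad g_3(t)=\tfrac13+\tfrac t{10}+\phi(t),
\]
and continue these functions constantly on $[1/2,1]$. On $[0,1/2]$, the functions $g_1$ and $g_2$ have difference quotients in $[0.05,0.25]$, and $g_3$ decreases. For $(\theta_1,\theta_2)=(0,0)$, $(0,1)$, $(1,0)$ and $(1,1)$, let the weights be
\[
(g_1,g_2,g_3),\qquad(1-g_3,0,g_3),\qquad(0,1-g_3,g_3),\qquad(0,0,1),
\]
respectively, evaluated at $\theta_3$. They are $1$-Lipschitz, sum to one and satisfy (A2).

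Points with $\theta_1\ne\theta_2$ are rejected, because $1-g_3>1/2$. At $(0,0,t)$ we have $r_3=\alpha\phi(t)$ and $r_1=-\alpha\phi(t)/2$ for $t\le1/2$, and $r_1>0$ for $t>1/2$. These points are rejected as well, so $L_1=1$.

We choose $\phi$ while the algorithm runs. At each newly queried $t\in(0,1/2)$ we select a non-zero value such that all difference quotients of the values fixed so far lie in the open interval $(-0.5,-0.3)$. This is possible by linear interpolation, followed by a small perturbation if necessary. The values selected during the whole run extend, by continuity and linear interpolation, to an admissible $\phi$. Its root $z$ is never queried.

Consider any output $\lambda^{(j)}$. The finitely many preceding evaluations avoid a neighbourhood of $z$. Within this neighbourhood, subtract from $g_1$ and add to $g_2$ a small triangular function with peak at $z$ and slopes $\pm0.05$. The new weights belong to the stated class and give the same answers. For them, $(0,0,t)\in C$ for $t$ slightly above $z$, so their first confidence bound is $0$. Correctness of the algorithm forces $\lambda^{(j)}_1\le0$. This holds for every $j$, whereas $L_1=1$ for the unmodified weights. \qed

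\end{document}
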